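# The minimum separation as a clock: estimating the drift of a continuous time AR(1) process without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian continuous time AR(1) process, with drift $\alpha$ in a known compact interval, is sampled at independent, identically distributed spacings that are independent of the process. The sampling times are not recorded, and the spacing law and the variance are unknown. The minimum separation $\delta$ between samples is known. We show that it can serve as the clock, and we find the minimax error in probability in two settings. If spacings below $(1+t)\delta$ have probability at least $pt^\gamma$ for $0<t\le1$, the error is of order $(\log\log n/\log n)^2$ when $\gamma>0$ and $(\log n)^{-2}$ when $\gamma=0$, and we give its exact constant. If all spacings are multiples of $\delta$, and equal $\delta$ with probability at least $p$, the error is of exact order $n^{-1/2}\exp\sqrt{\alpha\delta\log n}$.

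## 1 Introduction

Inference for a continuous time process depends on what is known about the instants at which it was sampled. A logger may store values without their times, and a link may lose packets without marking the losses. We study this situation for the continuous time AR(1), or Ornstein–Uhlenbeck, process. This is the stationary solution of
$$dX_t=-\alpha X_t\,dt+\sigma\,dB_t,$$
where $B$ is a Brownian motion, $\alpha>0$ is the drift parameter and $\sigma^2>0$ is the innovation variance.

Under uniform sampling the drift is estimable at rate $n^{-1/2}$. Random sampling at recorded times is also well understood (Aït-Sahalia and Mykland, 2003; Duffie and Glynn, 2004). Chorowski and Trabs (2016) allow an unknown spacing law, whose Laplace transform they estimate from the recorded spacings.

When the times are not recorded, something else must be assumed. Aït-Sahalia and Mykland (2003) integrate the likelihood over the spacing law. Guo and Li (2017) treat diffusions with a parametric hidden time change. Barsotti et al. (2014) and De Castro et al. (2017) leave the law unknown, and use known zeros of a transition or drift matrix. A scalar drift has no such structure.

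Srivastava and Li (2013) estimate $\alpha$ by applying $g^{-1}$ to the lag one sample autocorrelation, where $g$ is the Laplace transform of the spacing law. They then examine the cost of a minimum separation $\delta$ between samples. Their estimator uses no time stamps, but it needs all of $g$. In practice $\delta$ is often a property of the instrument, and is much better known than the rest of the law. This suggests a question that we have not found in the literature: *is knowledge of the minimum separation enough to estimate the drift, and with what accuracy?*

It is enough, provided spacings close to $\delta$ occur. Under a lower bound on their probability, Theorem 1 gives the exact asymptotic minimax error, which is logarithmic in $n$. Theorem 2 treats a uniform sampler with unmarked losses, where the gaps are independent with an unknown law and a gap of one period has probability at least $p$. There the rate is faster than $n^{-\beta}$ for every $\beta<1/2$, but $n^{-1/2}$ is unattainable.

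The problem is one of estimating the endpoint of a mixing law. For additive noise, endpoints were studied by Goldenshluger and Tsybakov (2004) and Brunel et al. (2021). Lasserre (2011) bounds a support from its moments. We borrow several standard devices:

- Chebyshev polynomials for detecting an endpoint, as in the analysis of the Lanczos method (Kuczyński and Woźniakowski, 1992);
- moment matching for lower bounds (Cai and Low, 2011; Wu and Yang, 2019);
- extremal problems for analytic functions in the disc (Polyanskiy et al., 2017);
- Richardson extrapolation, and Le Cam's discretisation of a preliminary estimator.

The new ingredient is a family of unbiased moment statistics whose variance does not grow with the order of the moment. It is what makes the upper and lower bounds meet.

## 2 Estimation of parameters

Let $t_0=0$, and let the spacings $\Delta_i=t_i-t_{i-1}$ be independent of $X$ and of each other, with common law $F$ on $[\delta,\infty)$. The data are $Y_i=X_{t_i}$, $0\le i\le n$. The number $\delta>0$ and an interval $[\alpha_-,\alpha_+]\subset(0,\infty)$ containing $\alpha$ are known. The law $F$ and the variance $\eta=\sigma^2/(2\alpha)$ are unknown.

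Put $r=e^{-\alpha\delta}$, and let $[r_-,r_+]$ be its range. Let $\mu$ be the law of $\rho=e^{-\alpha\Delta_1}$, and let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. Then $(Y_i)$ is a stationary Markov chain, and $(Y_0,Y_1)/\sqrt\eta$ has density $\int\varphi_\rho\,\mu(d\rho)$. By Mehler's formula, the transition operator has the Hermite polynomials as eigenfunctions, with eigenvalues $g(k\alpha)=\int\rho^k\,d\mu$.

The data therefore identify $\mu$ and $\eta$, and nothing more. Multiplying all spacings by a constant and dividing $\alpha$ by it leaves $\mu$ unchanged. If $\delta$ belongs to the support of $F$, however, then $r$ is the right endpoint of $\mu$, and $\alpha$ is identified. For $\gamma\ge0$ and $0<p<1$ we consider the classes
$$\mathcal F(\gamma,p)=\{F \text{ on }[\delta,\infty):\ F([\delta,(1+t)\delta])\ge pt^\gamma\ \text{ for }0<t\le1\},$$
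$$\mathcal G(p)=\{F\text{ on }\{\delta,2\delta,3\delta,\dots\}:\ F(\{\delta\})\ge p\}\subset\mathcal F(0,p).$$
The shifted exponential law with rate $\beta$, used by Srivastava and Li, lies in $\mathcal F(1,1-e^{-\beta\delta})$.

We first estimate the weighted moments
$$M_k=\int\sqrt{1-\rho^2}\,\rho^k\,\mu(d\rho),\qquad k\ge0 .$$
For $-1<v<0$, define
$$P_k(z)=\frac{z^{k+1}-\mathbf 1\{k\text{ odd}\}}{k+1},\qquad H_k(z,v)=(6v^2-2)P_k(z)-2v(1-z^2)z^k .$$
For complex $\zeta$, let $z_1,z_2$ be the roots of
$$z^2-v(1-\zeta)z-\zeta=0. \tag{1}$$
The sum $H_k(z_1,v)+H_k(z_2,v)$ is symmetric in the roots, so it is a polynomial in $\zeta$ of degree at most $k+2$. It vanishes at $\zeta=1$, where the roots are $\pm1$. Hence we may define coefficients $a_{kl}(v)$ by
$$H_k(z_1,v)+H_k(z_2,v)=(1-\zeta)\sum_{l=0}^{k+1}a_{kl}(v)\zeta^l. \tag{2}$$
With $R=(x^2+y^2)/2$, $v=2xy/(x^2+y^2)$ and the Laguerre polynomials $L_l$, set
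$$\phi_k(x,y)=\pi\sqrt{1-v^2}\;\mathbf 1\{-1<v<0\}\sum_{l=0}^{k+1}a_{kl}(v)L_l(R).$$
Let $V_n=n^{-1}\sum_{i=1}^nY_i^2$, and round it to $\hat\eta=\exp(\lfloor\sqrt n\log V_n\rfloor/\sqrt n)$. The sample moments are
$$\hat M_k=\frac1n\sum_{i=1}^n\phi_k\big(Y_{i-1}/\sqrt{\hat\eta},\,Y_i/\sqrt{\hat\eta}\big).$$

**General spacings.** Put $k_n=\lfloor\log^2n\rfloor$ and $d_n=n^{-1/2}\log^2n$. Let $\bar\alpha_n$ be the largest $a\in[\alpha_-,\alpha_+]$ for which some probability measure $\nu$ on $[0,e^{-a\delta}]$ satisfies
$$\Big|\int\sqrt{1-z^2}\,z^k\,\nu(dz)-\hat M_k\Big|\le d_n,\qquad 0\le k\le k_n. \tag{3}$$
The maximum is attained, by weak compactness. If there is no such $a$, put $\bar\alpha_n=\alpha_-$.

This estimator tends to overshoot, so we also define a centred version. Write $K(r)=\int_0^{\pi/2}(1-r^2\sin^2\theta)^{-1/2}d\theta$ and $K'(r)=K(\sqrt{1-r^2})$ for the complete elliptic integrals, and put
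$$e_n(\alpha)=\frac{2(1-r^2)K'(r)^2}{\delta}\Big(\frac{\Lambda_n}{\log n}\Big)^2,\qquad 
\Lambda_n=\begin{cases}\gamma\log\log n,&\gamma>0,\\ \operatorname{arcosh}(p^{-1/2}),&\gamma=0.\end{cases}$$
The centred estimator is $\hat\alpha_n=\bar\alpha_n-e_n(\bar\alpha_n)$.

**Spacings on the grid.** For $F\in\mathcal G(p)$, the law $\mu$ is carried by $r,r^2,r^3,\dots$. We look for a polynomial that vanishes at the first few of these points. Let $m=\lceil\sqrt{\log n/(\bar\alpha_n\delta)}\,\rceil+1$, and define
$$f_q(z)=\prod_{j=1}^m(z-q^j)=\sum_{l=0}^mc_l(q)z^{m-l},\qquad \hat\Psi(q)=\sum_{l=0}^mc_l(q)\hat M_{m-l}.$$
Let $\check r$ be the smallest minimiser of $|\hat\Psi(q)|$ over the window of $q\in[r_-,r_+]$ with $|q-e^{-\bar\alpha_n\delta}|\le(\log n)^{-3/2}$. Put $\check\alpha_n=-\delta^{-1}\log\check r$.

Neither $\bar\alpha_n$ nor $\check\alpha_n$ uses $\gamma$ or $p$.

## 3 Minimax accuracy of the moment estimators

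The assumptions of Section 2 hold throughout. Proofs are in the Appendix.

**Proposition 1.**

*(i) For every $k\ge0$ and $0\le\rho<1$,*
$$\iint\phi_k\,\varphi_\rho=\sqrt{1-\rho^2}\,\rho^k,\qquad \iint\phi_k^2\,\varphi_\rho\le\frac{100\pi^2}{\sqrt{1-\rho^2}}.$$

*(ii) For each $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$, not depending on $(\alpha,\eta,F)$, with the following property. For $n\ge n_\varepsilon$ there is an event $\mathcal E$ of probability at least $1-\varepsilon$ such that*
$$E\big[(\hat M_k-M_k)^2\mathbf 1_{\mathcal E}\big]\le C_\varepsilon/n,\qquad 0\le k\le k_n.$$

The next proposition is a converse. An atom of $\mu$ at $0$ stands for an infinite spacing.

**Proposition 2.** *Let $\mathbb P_0,\mathbb P_1$ be the laws of $(Y_0,\dots,Y_n)$ for mixing laws $\mu_0,\mu_1$ on $[0,r_+]$ and a common $\eta$. If $\mu_1(\{0\})\ge b>0$, their Kullback–Leibler divergence satisfies*
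$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac nb\sum_{k\ge1}\Big(\int z^k\,d(\mu_0-\mu_1)\Big)^2 .$$

These two propositions lead to the main results. In the lower bounds, $U$ is any nonempty open subinterval of $[\alpha_-,\alpha_+]$, the variance $\eta$ is fixed and may be known, and the infimum is over all estimators.

**Theorem 1.** *Let $\gamma\ge0$, $0<p<1$ and $0<\varepsilon<1$.*

*(i) Uniformly over $\alpha\in[\alpha_-,\alpha_+]$, $\eta>0$ and $F\in\mathcal F(\gamma,p)$, with probability tending to one,*
$$0\le\bar\alpha_n-\alpha\le(2+\varepsilon)e_n(\alpha)\qquad\text{and}\qquad|\hat\alpha_n-\alpha|\le(1+\varepsilon)e_n(\alpha).$$

*(ii) The constant cannot be improved:*
$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{\alpha\in U,\ F\in\mathcal F(\gamma,p)}P\{|\tilde\alpha-\alpha|>(1-\varepsilon)e_n(\alpha)\}\ge\tfrac12 .$$

**Theorem 2.** *Let $0<p<1$ and $\tau_n(\alpha)=n^{-1/2}\exp\sqrt{\alpha\delta\log n}$. For each $\varepsilon>0$ there are positive constants $C$ and $c$ such that*

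*(i)*
$$\limsup_{n\to\infty}\ \sup_{\alpha\in[\alpha_-,\alpha_+],\ \eta>0,\ F\in\mathcal G(p)}P\{|\check\alpha_n-\alpha|>C\tau_n(\alpha)\}\le\varepsilon;$$

*(ii)*
$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{\alpha\in U,\ F\in\mathcal G(p)}P\{|\tilde\alpha-\alpha|>c\,\tau_n(\alpha)\}\ge\tfrac12-\varepsilon .$$

The innovation variance is estimated by $2\hat\alpha_nV_n$ or $2\check\alpha_nV_n$. Since $V_n/\eta=1+O_P(n^{-1/2})$, and the lower bounds keep $\eta$ fixed, the minimax errors for $\sigma^2$ are $2\eta$ times those for $\alpha$.

## 4 Optimal minimum separation

Both classes describe $F$ in units of $\delta$, so different separations can be compared. With $\lambda=\alpha\delta$, the relative minimax error in Theorem 1 is
$$\frac{e_n(\alpha)}\alpha=\Gamma(\lambda)\Big(\frac{\Lambda_n}{\log n}\Big)^2,\qquad\Gamma(\lambda)=\frac{2(1-e^{-2\lambda})K'(e^{-\lambda})^2}{\lambda}.$$

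Let $\mathrm{AG}$ be the arithmetic–geometric mean, and let $\mathrm{LM}(x,y)=(x-y)/(\log x-\log y)$. Gauss's formula $K'(r)=\pi/(2\,\mathrm{AG}(1,r))$ gives
$$\Gamma(\lambda)=\pi^2\,\mathrm{LM}(1,r^2)/\mathrm{AG}(1,r)^2.$$
The inequality $\mathrm{AG}(x,y)^2\le\mathrm{LM}(x^2,y^2)$ (Vamanamurthy and Vuorinen, 1994) shows that $\Gamma\ge\pi^2$. Also $\Gamma(\lambda)\to\pi^2$ as $\lambda\to0$, $\Gamma(1)\approx10.27$, and $\Gamma(\lambda)\sim2\lambda$ as $\lambda\to\infty$.

Thus the best leading constant is $\pi^2$, and the choice $\delta=1/\alpha$ comes within 5% of it. The constant stays bounded as $\alpha\delta\to0$. By contrast, under uniform sampling the relative asymptotic variance is $(e^{2\lambda}-1)/\lambda^2$, which diverges at both ends. On the grid, the separation affects the rate itself: unmarked losses cost the factor $\exp\sqrt{\lambda\log n}$.

These comparisons take $n\to\infty$ with $\delta$ fixed. We make no claim for separations that shrink with $n$.

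## 5 Conclusion

A known minimum separation can replace both the time stamps and the spacing law, provided spacings near it have enough probability. Over $\mathcal F(\gamma,p)$ the resulting accuracy is logarithmic, with the exact value $e_n(\alpha)$. Confining the spacings to multiples of $\delta$ improves it to the nearly parametric order $n^{-1/2}\exp\sqrt{\alpha\delta\log n}$.

The results use Gaussianity. The least favourable spacing laws constructed below are discrete, and we have not studied classes of smooth spacing densities. The exact constant in Theorem 2 is not determined here.

## 6 Appendix

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$ or $k$. In the upper bounds, all constants and $o(1)$ terms are uniform in $(\alpha,\eta,F)$. We write $\langle x\rangle$ for the unit mass at $x$.

### Proof of Proposition 1

*Part (i).* In polar coordinates, the density of $(R,v)$ under $\varphi_\rho$ is
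$$\frac{e^{-QR}}{\pi\sqrt{1-v^2}\sqrt{1-\rho^2}},\qquad Q=\frac{1-\rho v}{1-\rho^2},\qquad R>0,\ |v|<1. \tag{4}$$
Note that $Q\ge1$ when $v<0$. The Laplace transform of $L_l$ is
$$\int_0^\infty L_l(R)e^{-QR}dR=(1-\zeta)\zeta^l,\qquad \zeta=1-\frac1Q=\frac{\rho(\rho-v)}{1-\rho v}.$$
For this $\zeta$, the roots of (1) are $\rho$ and $\rho^*=(v-\rho)/(1-\rho v)$. By (2),
$$\iint\phi_k\varphi_\rho=\frac1{\sqrt{1-\rho^2}}\int_{-1}^0\{H_k(\rho,v)+H_k(\rho^*,v)\}\,dv .$$
The first term integrates to $(1-\rho^2)\rho^k$. For the second, $\partial_v\rho^*=(1-\rho^{*2})/(1-v^2)$ and $P_k'(z)=z^k$, so
$$H_k(\rho^*,v)=\partial_v\{2v(v^2-1)P_k(\rho^*)\}.$$
This integrates to zero, which proves the formula for the mean.

Next we bound the coefficients. Each root $z$ of (1) satisfies
$$z(z-v)=\zeta(1-vz),\qquad 1-z^2=(1-\zeta)(1-vz).$$
If $|z|>1$, then $|z-v|>|1-vz|$. So the first identity shows that both roots lie in the closed unit disc when $|\zeta|\le1$.

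Write $P_k(z)=P_k(1)z-(1-z^2)G_k(z)$. Here $(k+1)G_k$ is a sum of at most $(k+1)/2$ powers of $z$, so $|G_k|\le1/2$ on the closed disc. The second identity, together with $z_1+z_2=v(1-\zeta)$, gives
$$\sum_la_{kl}(v)\zeta^l=(6v^2-2)vP_k(1)-\sum_{i=1}^2(1-vz_i)\{(6v^2-2)G_k(z_i)+2vz_i^k\}.$$
For $|\zeta|\le1$ the modulus is at most $4+2\cdot2\cdot4=20$. By Parseval's identity,
$$\sum_la_{kl}(v)^2\le400. \tag{5}$$
The $L_l$ are orthonormal for the weight $e^{-R}$, and $Q\ge1$ on the support of $\phi_k$. Hence (4) and (5) give
$$\iint\phi_k^2\varphi_\rho\le\frac{400\pi}{\sqrt{1-\rho^2}}\int_{-1}^0\sqrt{1-v^2}\,dv=\frac{100\pi^2}{\sqrt{1-\rho^2}}.\qquad\square$$

*Part (ii).* On centred functions the transition operator has $L^2$ norm $g(\alpha)\le r_+$. Let $\psi_i=\psi(Y_{i-1},Y_i)$ be square integrable. Conditioning on $Y_1$ and $Y_i$ gives $|\mathrm{Cov}(\psi_1,\psi_{i+1})|\le r_+^{i-1}\mathrm{Var}(\psi_1)$ for $i\ge1$. Therefore
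$$\mathrm{Var}\Big(\frac1n\sum_{i=1}^n\psi_i\Big)\le\frac Cn\,E\psi_1^2. \tag{6}$$
In particular $E(V_n/\eta-1)^2\le C/n$. So, for a suitable $A=A(\varepsilon)$ and large $n$, the event
$$\mathcal E=\{|\log(\hat\eta/\eta)|\le An^{-1/2}\}$$
has probability at least $1-\varepsilon$.

Let $E_{\rho,\theta}$ denote expectation for a centred normal pair with variances $\theta$ and correlation $\rho\le r_+$. The density of $(R,v)$ is then (4), with $e^{-QR}$ replaced by $\theta^{-1}e^{-QR/\theta}$. Suppose that $|\log\theta|\le An^{-1/2}$, $k\le k_n$, $v<0$ and $n$ is large.

- For $R\le n^{1/4}$ we have $e^{-QR/\theta}\le2e^{-R}$, so the bound of Part (i) applies up to a constant factor.
- For $R>n^{1/4}$ we use (5) and $|L_l(R)|\le(1+R)^l$. The contribution to $E_{\rho,\theta}\phi_k^2$ is at most $C(k+2)\int_{n^{1/4}}^\infty(1+R)^{2k+2}e^{-R/2}dR=o(1)$.

Thus $E_{\rho,\theta}\phi_k^2\le C$. The score for $\log\theta$ is $QR/\theta-1$, which has variance one. By the Cauchy–Schwarz inequality,
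$$|E_{\rho,\theta}\phi_k-E_{\rho,1}\phi_k|\le C|\log\theta|\le CAn^{-1/2}.$$

Let $\hat M_k(s)$ be $\hat M_k$ with a fixed number $s$ in place of $\hat\eta$. If $|\log(s/\eta)|\le An^{-1/2}$, the last two bounds with $\theta=\eta/s$, together with (6), give
$$E(\hat M_k(s)-M_k)^2\le C(1+A^2)/n.$$
On $\mathcal E$, the statistic $\hat\eta$ takes one of at most $2A+1$ such values. Summing over them completes the proof. $\square$

### Proof of Proposition 2

Take $\eta=1$, and put $p_i=\int\varphi_\rho\,\mu_i(d\rho)$. Both chains have standard normal marginals, so the chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_1)=n\,\mathrm{KL}(p_0,p_1)$. Since $p_1\ge b\varphi_0$,
$$\mathrm{KL}(p_0,p_1)\le\iint\frac{(p_0-p_1)^2}{p_1}\le\frac1b\iint\frac{(p_0-p_1)^2}{\varphi_0}.$$
Mehler's formula states that $\varphi_\rho/\varphi_0=\sum_k\rho^k\mathrm{He}_k(x)\mathrm{He}_k(y)/k!$. The functions multiplying $\rho^k$ are orthonormal in $L^2(\varphi_0)$, and the result follows. $\square$

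Two remarks will be used in both lower bounds.

First, atoms at $0$ may be allowed. Move such an atom to the spacing $j\delta$, and let $j\to\infty$ with $n$ fixed. The conditions defining the class are preserved, and the law of the data converges in total variation by Scheffé's lemma.

Second, suppose that two drifts differ by more than the sum of their error tolerances. Then any estimator exceeds the tolerance under one of them with probability at least
$$\tfrac12\big(1-\sqrt{\mathrm{KL}/2}\,\big). \tag{7}$$
This is Le Cam's two point bound combined with Pinsker's inequality (Tsybakov, 2009, Chapter 2).

### Proof of Theorem 1

We use Schwarz's conformal map of the disc onto an ellipse. For $s\in[r_-,r_+]$, put
$$\kappa(s)=\frac{\pi K'(s)}{2K(s)},\qquad W_s(z)=\frac\pi{2K(s)}\int_s^z\frac{dt}{\sqrt{t(t-s)(1-st)}}.$$
By the Schwarz–Christoffel formula, $W_s$ maps the upper half plane onto a rectangle. It sends $s,\,1/s,\,\infty,\,0$ to the vertices $0,\,2\kappa,\,2\kappa+i\pi,\,i\pi$. The inversion $z\mapsto1/\bar z$ corresponds to reflection in the line $\operatorname{Re}w=\kappa$. So the upper half disc goes to the left half of the rectangle.

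By Schwarz reflection, $J_s=\cosh W_s$ maps the unit disc conformally onto the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $e^\kappa$. It is increasing on $(-1,1)$, and it maps $[0,s]$ onto $[-1,1]$. Uniformly in $s$, as $h\downarrow0$,
$$W_s(se^h)\sim\frac{\pi\sqrt h}{K(s)\sqrt{1-s^2}}.$$
Put $h_n(s)=4(1-s^2)K'(s)^2(\Lambda_n/\log n)^2$, so that $h_n(r)=2\delta e_n(\alpha)$. If $N\sim\log n/(2\kappa(s))$, then for each fixed $u>0$,
$$\tfrac12N\,W_s\big(se^{uh_n(s)}\big)\sim\sqrt u\,\Lambda_n. \tag{8}$$
We write $T_N$ for the Chebyshev polynomial of degree $N$. It is bounded by $e^{N\kappa}$ in the ellipse.

*Part (i).* Let $\mathcal A_n=\{\max_{k\le k_n}|\hat M_k-M_k|\le d_n\}$. By Proposition 1(ii),
$$P(\mathcal A_n^c)\le\varepsilon'+C_{\varepsilon'}(k_n+1)/\log^4n$$
for every $\varepsilon'>0$ and large $n$. So $P(\mathcal A_n)\to1$ uniformly. The rest of the argument is deterministic on $\mathcal A_n$.

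The measure $\mu$ satisfies (3), so $\bar\alpha_n\ge\alpha$. Let $s=e^{-\bar\alpha_n\delta}\le r$, and let $\nu$ be a probability measure on $[0,s]$ satisfying (3).

Let $f$ be bounded and holomorphic in the disc. The function $(1-z^2)^{-1/2}$ belongs to the Hardy space $H^1$, so the Taylor coefficients of $f(z)/\sqrt{1-z^2}$ are bounded by $C\|f\|_\infty$. Splitting the Taylor series at $k_n$ gives
$$\Big|\int f\,d(\mu-\nu)\Big|\le C\|f\|_\infty(k_nd_n+r_+^{k_n})\le C\|f\|_\infty\,n^{-1/2}\log^4n .$$
Take $f=1+T_N\circ J_s$, with $N=\lfloor(\frac12\log n-\sqrt{\log n})/\kappa(s)\rfloor$. The right side is then $o(1)$.

On $[0,s]$ we have $0\le f\le2$, so $\int f\,d\nu\le2$. On $[s,1)$ we have $f=2\cosh^2(NW_s/2)$, which is increasing. Hence
$$\mu([x,r])\cosh^2\big(NW_s(x)/2\big)\le1+o(1),\qquad s\le x\le r. \tag{9}$$

Fix $\varepsilon_1>0$, and write $h_n=h_n(s)$. Suppose that $\log(r/s)\ge(1+2\varepsilon_1)h_n$, and take $x=se^{(1+\varepsilon_1)h_n}$. Then $x\le re^{-\varepsilon_1h_n}$, so the definition of $\mathcal F(\gamma,p)$ gives
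$$\mu([x,r])\ge p\{\varepsilon_1h_n/(\alpha_+\delta)\}^\gamma.$$
We now apply (8) to the left side of (9).

- If $\gamma>0$, it is at least $(\log n)^{-2\gamma+2\gamma\sqrt{1+\varepsilon_1}+o(1)}$, which tends to infinity.
- If $\gamma=0$, it is at least $p\cosh^2\{\sqrt{1+\varepsilon_1}\operatorname{arcosh}(p^{-1/2})\}+o(1)$, whose limit exceeds one.

Both cases contradict (9) for large $n$. Therefore, on $\mathcal A_n$,
$$0\le\bar\alpha_n-\alpha\le2(1+2\varepsilon_1)e_n(\bar\alpha_n). \tag{10}$$
By continuity, $e_n(\bar\alpha_n)/e_n(\alpha)\to1$. Both assertions follow on taking $\varepsilon_1$ small. $\square$

*Part (ii).* Fix $\alpha_0\in U$, and put $r=e^{-\alpha_0\delta}$ and $u=1-\varepsilon/2$. Let
$$\alpha_1=\alpha_0-2ue_n(\alpha_0),\qquad r_1=e^{-\alpha_1\delta}=re^{uh_n(r)}.$$
For large $n$, we have $\alpha_1\in U$ and $\alpha_0-\alpha_1>(1-\varepsilon)\{e_n(\alpha_0)+e_n(\alpha_1)\}$.

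Write $\kappa=\kappa(r)$, $w=W_r(r_1)$ and $N=\lceil(\frac12\log n+\sqrt{\log n})/\kappa\rceil$. For $0\le j\le N$, let $y_j=\cos(j\pi/N)$ and $x_j=J_r^{-1}(y_j)\in[0,r]$. Thus $x_0=r$. Let $\ell_j$ be the Lagrange basis polynomials for the nodes $y_j$, evaluated at $\cosh w=J_r(r_1)>1$.

The number $\ell_j$ has sign $(-1)^j$, and $\ell_0\ge1$. Interpolating the polynomials $1$ and $T_N$ gives $\sum\ell_j=1$ and $\sum|\ell_j|=\cosh Nw$. So, with $Z=\cosh^2(Nw/2)$,
$$\nu_0=\frac1Z\sum_{j\text{ even}}\ell_j\langle x_j\rangle,\qquad\nu_1=\frac1Z\Big(\langle r_1\rangle+\sum_{j\text{ odd}}|\ell_j|\langle x_j\rangle\Big)$$
are probability measures. They have atoms of mass at least $1/Z$ at their right endpoints $r$ and $r_1$.

*The two models.* If $\gamma=0$, then (8) shows that $Z$ tends to a limit below $1/p$. Choose a constant $b>0$ with $(1-b)/Z\ge p$ for large $n$, and put
$$\mu_i=(1-b)\nu_i+b\langle0\rangle.$$
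Under $(\alpha_i,\mu_i)$, the spacing equals $\delta$ with probability at least $p$, as required.

If $\gamma>0$, take $b=(1-p)/2$, and put
$$\mu_i=p\langle r\rangle+b\nu_i+b\langle0\rangle.$$
Under $(\alpha_0,\mu_0)$, the spacing equals $\delta$ with probability at least $p$. Under $(\alpha_1,\mu_1)$, it equals $(1+t_*)\delta$ with probability at least $p$, where $t_*=\alpha_0/\alpha_1-1=(\log n)^{-2+o(1)}$. This gives the class condition for $t\ge t_*$. For $t<t_*$, note that by (8) the spacing equals $\delta$ with probability
$$b/Z=(\log n)^{-2\gamma\sqrt u+o(1)}\ge pt_*^\gamma.$$
So both spacing laws satisfy the condition defining $\mathcal F(\gamma,p)$.

*Their moments.* The function $\chi=(J_r^{-1})^k$ is holomorphic and bounded by one in the ellipse. Its Chebyshev series converges there, and its $l$-th coefficient is at most $2e^{-l\kappa}$ in modulus (Trefethen, 2013, Theorem 8.1). Now
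$$Z\int z^k\,d(\nu_1-\nu_0)=\chi(\cosh w)-\sum_j\ell_j\chi(y_j).$$
The linear functional of $\chi$ on the right vanishes on $T_l$ for $l\le N$. For $l>N$, its value on $T_l$ has modulus at most $\cosh lw+\cosh Nw\le2e^{lw}$. By (8), $Nw=O(\log\log n)$. Hence, for all $k$,
$$\Big|\int z^k\,d(\mu_1-\mu_0)\Big|\le Ce^{-N(\kappa-w)}\le Cn^{-1/2}e^{-\frac12\sqrt{\log n}}.$$
Use this bound for $k\le k_n$, and the trivial bound $r_+^k$ for $k>k_n$. Proposition 2 then gives $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\to0$, and (7) completes the proof. $\square$

### Proof of Theorem 2

Put $m_*=\sqrt{\log n/(\alpha\delta)}$. Then
$$r^{m_*^2/2}=n^{-1/2},\qquad n^{-1/2}r^{-m_*}=\tau_n(\alpha).$$

*Part (i).* Work on $\mathcal A_n$, with $n$ large. Since $\mathcal G(p)\subset\mathcal F(0,p)$, inequality (10) gives $|\bar\alpha_n-\alpha|\le C/\log^2n$. So $m_*\le m\le m_*+3$, and $r$ lies in the search window.

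Every $q$ in the window satisfies $|q-r|\le2(\log n)^{-3/2}$. With $\bar q=\max(q,r)$, it follows that $(\bar q/r)^{m(m+1)/2}\le2$.

The population version of $\hat\Psi$ is
$$\Psi(q)=\sum_lc_l(q)M_{m-l}=\sum_{j\ge1}F(\{j\delta\})\sqrt{1-r^{2j}}\,f_q(r^j).$$
We bound the terms in three groups. For $j=1$, we have $q^i/r\le r_+^{i-3/2}$, and so
$$|f_q(r)|=|q-r|\,r^{m-1}\prod_{i=2}^m(1-q^i/r)\ge c|q-r|r^m .$$
For $2\le j\le m$, use $|r^j-q^j|\le j|q-r|\bar q^{\,j-1}$ and $|r^j-q^i|\le\bar q^{\min(i,j)}$. Since $\sum_{i=1}^m\min(i,j)\ge2m-1$,
$$|f_q(r^j)|\le m|q-r|\,\bar q^{\,2m-2}=o(1)\,|q-r|r^m .$$
For $j>m$,
$$|f_q(r^j)|\le\bar q^{\,m(m+1)/2}\le2n^{-1/2}.$$
As $F(\{\delta\})\ge p$, we conclude that
$$|\Psi(q)|\ge c|q-r|r^m-2n^{-1/2},\qquad|\Psi(r)|\le2n^{-1/2}. \tag{11}$$

Let $c_l^*$ be the $l$-th elementary symmetric function of $r_+,r_+^2,r_+^3,\dots$. Then $|c_l(q)|\le c_l^*$, and $\sum_lc_l^*=\prod_j(1+r_+^j)<\infty$. Thus
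$$\sup_q|\hat\Psi(q)-\Psi(q)|\le D:=\sum_{l=0}^mc_l^*|\hat M_{m-l}-M_{m-l}|.$$
On $\mathcal A_n$, the index $m$ takes one of at most four fixed values, all below $k_n$. Proposition 1(ii) therefore gives $E[D\,\mathbf 1_{\mathcal E\cap\mathcal A_n}]\le C\sqrt{C_\varepsilon/n}$. Hence $D=O_P(n^{-1/2})$ uniformly.

By the definition of $\check r$, we have $|\Psi(\check r)|\le|\Psi(r)|+2D$. With (11), this gives
$$|\check r-r|\le Cr^{-m}(n^{-1/2}+D)=O_P(\tau_n(\alpha)).$$
The map $q\mapsto-\delta^{-1}\log q$ is Lipschitz on $[r_-,r_+]$, so the same bound holds for $\check\alpha_n-\alpha$. $\square$

*Part (ii).* Fix $\alpha_0\in U$, and put $r=e^{-\alpha_0\delta}$. Now let $m=\lfloor m_*\rfloor$, with $m_*$ evaluated at $\alpha_0$. For a small constant $c_0>0$, put
$$h=c_0n^{-1/2}r^{-m},\qquad r_1=r+h=e^{-\alpha_1\delta}.$$
The constants below do not depend on $c_0$.

Choose nodes alternately from the two geometric sequences. Let $x_0=r_1$ and, for $1\le j\le m$,
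$$x_j=r^j\ \ (j\text{ odd}),\qquad x_j=r_1^j\ \ (j\text{ even}).$$
Since $mh\to0$, for large $n$ the nodes decrease. Moreover $x_j/x_i\le r^{(j-i)/2}$ for $1\le i<j$, and $x_j/x_0\le r^{(j-1)/2}$.

Let $w_j=1/\prod_{i\ne j}(x_j-x_i)$ be the divided difference weights, which have sign $(-1)^j$. The sum $\sum_jw_jx_j^k$ is zero for $k<m$. For $k\ge m$, it is the sum of all monomials of degree $k-m$ in $x_0,\dots,x_m$. Therefore
$$\sum_{k\ge0}\Big|\sum_jw_jx_j^k\Big|=\prod_{j=0}^m(1-x_j)^{-1}\le C. \tag{12}$$

We next bound the weights. First,
$$1/w_0\le h\,r_1^{m-1}\le Cc_0n^{-1/2}. \tag{13}$$
For $j\ge2$, take the larger node out of each difference. The bounds on the ratios give
$$1/|w_j|\ge c\,r^{\,j(j-1)/2+j(m-j)}\ge c\,r^{\,m(m-1)/2}\ge c\,n^{-1/2}r^{-m/2}.$$
Put $\omega_j=|w_j|/w_0$. Then $\omega_0=1$, and $\sum_{j\ge2}\omega_j\le Cc_0mr^{m/2}\to0$. Since $\sum_jw_j=0$,
$$S:=\sum_{j\text{ even}}\omega_j=\sum_{j\text{ odd}}\omega_j\to1,\qquad\omega_1\to1.$$

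With $b=(1-p)/2$, define
$$\mu_0=b\langle0\rangle+\frac{1-b}S\sum_{j\text{ odd}}\omega_j\langle x_j\rangle,\qquad\mu_1=b\langle0\rangle+\frac{1-b}S\sum_{j\text{ even}}\omega_j\langle x_j\rangle .$$
Apart from the atom at $0$, the measure $\mu_0$ is carried by powers of $r$, and $\mu_1$ by powers of $r_1$. Their atoms at $r$ and $r_1$ have masses tending to $1-b>p$. So both correspond to spacing laws satisfying the conditions of $\mathcal G(p)$.

We have $\mu_1-\mu_0=(1-b)(Sw_0)^{-1}\sum_jw_j\langle x_j\rangle$. By (12), (13) and Proposition 2,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le Cc_0^2.$$
Finally, $\alpha_1\in U$ for large $n$, $\alpha_0-\alpha_1\ge c\,c_0\tau_n(\alpha_0)$, and $\tau_n(\alpha_1)/\tau_n(\alpha_0)\to1$. Taking $c_0$ small and applying (7) completes the proof. $\square$

## References

Aït-Sahalia, Y. and Mykland, P. A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. *Econometrica* 71, 483–549.

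Barsotti, F., De Castro, Y., Espinasse, T. and Rochet, P. (2014). Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384.

Brunel, V.-E., Klusowski, J. M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27. arXiv:1804.09879.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chorowski, J. and Trabs, M. (2016). Spectral estimation for diffusions with random sampling times. *Stochastic Process. Appl.* 126. arXiv:1503.00466.

De Castro, Y., Espinasse, T. and Rochet, P. (2017). Reconstructing undirected graphs from eigenspaces. *J. Mach. Learn. Res.* 18. arXiv:1603.08113.

Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72, 1773–1808.

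Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68, 39–49.

Guo, W. and Li, L. (2017). Parametric inference for discretely observed subordinate diffusions. arXiv:1706.05486.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1094–1122.

Lasserre, J. B. (2011). Bounding the support of a measure from its marginal moments. *Proc. Amer. Math. Soc.* 139. arXiv:1011.0138.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Srivastava, R. and Li, P. (2013). Effect of sampling on the estimation of drift parameter of continuous time AR(1) processes. arXiv:1307.6865.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

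Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vamanamurthy, M. K. and Vuorinen, M. (1994). Inequalities for means. *J. Math. Anal. Appl.* 183, 155–166.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.
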